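# Scales and Windows: A Faster Exact Algorithm for the Linear Fisher Market with Small Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the orders of magnitude that occur in an equilibrium of the linear Fisher market. Consider a market with $n$ buyers, $m$ goods and $N$ nonzero utilities, whose data are integers at most $U$, and let $\nu=\min(n,m)$. Exact prices may need order $\nu\log U$ bits. We show that the spendings and slacks of an equilibrium with acyclic support nevertheless lie in only $O(\sqrt{\nu\log 2\nu})$ ranges, each of polynomial ratio in $NU$. We then give a path following method that spends only polylogarithmic work per edge and range. It finds exact prices and an exact allocation in $N\sqrt{\nu}\,\log^{O(1)}(2NU)$ expected arithmetic operations. A deterministic version is slower by a factor $N^{o(1)}$.

## 1 Introduction

We consider the exact computation of equilibria in the Fisher model with linear utilities. Eisenberg and Gale [6] showed that the equilibrium prices are unique. Polynomial time algorithms for finding them are of two kinds, combinatorial and convex programming based.

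The combinatorial algorithms begin with the primal-dual method of Devanur et al. [5]. Garg and Kapoor [7] bounded the distance between approximate and exact prices. They used this bound to refine an auction by rolling prices back, and obtained a running time that is linear in the bit length of the input and cubic in the size of the market. Orlin [11] gave a strongly polynomial algorithm with $O((n+m)^4\log(n+m))$ operations. Végh [14] gave one with $O((n+m)^4+(n+m)^2(N+(n+m)\log(n+m))\log(n+m))$ operations.

The convex programming algorithms include the interior point method of Ye [16]. Shmyrev [12] wrote the problem as a convex cost flow problem. Such problems can now be solved to high accuracy in almost linear time [4, 3]; see also Jiang et al. [9] for dense markets. However, the usual rounding to an exact equilibrium asks for order $\nu\log U$ correct bits. Even at one pass over the input per bit, this costs order $N\nu$ operations.

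In this paper we show that most of these bits need no work. We first bound the number of *scales* of an equilibrium by $O(\sqrt{\nu\log 2\nu})$, where a scale is an interval $[z,Mz]$ with $M=(10NU)^2$. The reason is that a near-tie in a small part of the market must be an exact tie. Every very fine scale must therefore be paid for by a large part of the market.

We then follow the central path of Shmyrev's program locally. Edges whose flows have similar magnitude form a *window*. Away from the degenerate edges, a window needs attention only when its flows and its slacks are both near scales of the equilibrium. The resulting algorithm is exact and takes
$$N\sqrt{\min(n,m)}\;\log^{O(1)}(2NU)$$
expected operations. For a dense market with $n=m$ and polynomially bounded data this is $\tilde O(n^{2.5})$. The bounds of [11, 14] are $\tilde O(n^4)$ in that case, and the rounding approach needs order $n^3$ or more.

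As in [11, 14], we count arithmetic operations and comparisons on rationals of polynomial length. The bound is not a bit complexity bound. It is also not strongly polynomial, and for very large $U$ the strongly polynomial algorithms remain better.

Several ingredients have precedents. Contracting edges of large flow and jumping over idle phases are central to [11, 14]. Becker, Karrenbauer and Mehlhorn [2] contract and delete arcs along a central path. Skipping straight parts of the path goes back to Vavasis and Ye [13]; see also [1]. Karczmarz, Nadara and Sokołowski [10] use the fact that short paths with small rational weights cannot nearly tie. Our contributions are the bound on the number of scales and a method whose work per edge is proportional to that number.

Section 2 defines the model and the central path. Section 3 bounds the number of scales. Section 4 describes the algorithm and proves that it tracks the path. Section 5 implements it and recovers the exact equilibrium.

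## 2 Market Model and Preliminaries

Buyer $i$ has money $e_i$, good $j$ has supply $a_j$, and $v_{ij}$ is the utility of $i$ per unit of $j$. The numbers $e_i$, $a_j$ and the nonzero $v_{ij}$ are positive integers at most $U$. The market graph has an edge $ij$, directed from $i$ to $j$, whenever $v_{ij}>0$. It has $N$ edges, and we assume that it has no isolated vertex. Put $u_{ij}=a_jv_{ij}$ and $M=(10NU)^2$. We write $A\preceq B$ if $A\le M^{O(1)}B$ with an absolute constant in the exponent.

Let $\pi_j$ be the price of the whole supply of $j$, and let $\pi_i$ be the price that buyer $i$ pays per unit of utility. Given positive *potentials* $\pi$, the *slack* of an edge is
$$s_{ij}=\ln\frac{\pi_j}{u_{ij}\pi_i}.$$
The signed sum of the slacks around a cycle does not depend on $\pi$. Let $f_{ij}\ge0$ be the money spent by $i$ on $j$. The pair $(f,\pi)$ is an equilibrium if
$$\sum_j f_{ij}=e_i,\qquad \sum_i f_{ij}=\pi_j, \tag{1}$$
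$$s_h\ge 0\quad\text{and}\quad f_hs_h=0\quad\text{for every edge }h. \tag{2}$$
The unit prices are then $\pi_j/a_j$, and the allocation is $a_jf_{ij}/\pi_j$.

The equilibrium potentials $\pi^*$ and slacks $s^*$ are unique [6]. The utility $e_i/\pi_i^*$ of buyer $i$ is at most $NU^2$, and $\pi^*_i\le\pi^*_j\le NU$ on every edge. Hence $1/M\le\pi^*_v\le M$ for all $v$.

An edge is *tight* if $s^*_h=0$. For the analysis we fix an equilibrium flow $f^*$ whose support is a forest; any vertex of the polytope of equilibrium flows will do. For a vertex set $D$, let $e(D)$ be the money of its buyers and $\pi(D)$ the price of its goods. Then $\sigma(D)=e(D)-\pi^*(D)$ is the net outflow of $f^*$ from $D$.

For $\mu>0$, minimize
$$\sum_j(\pi_j\ln\pi_j-\pi_j)-\sum_h f_h\ln u_h-\mu\sum_h\ln f_h \tag{3}$$
subject to (1). This is Shmyrev's program with a logarithmic barrier. The minimizer is unique, and its Lagrange multipliers give potentials $\pi_i$ with $f_hs_h=\mu$ for all $h$. These points form the *central path*. We regard $(f^*,\pi^*)$ as the point with $\mu=0$.

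The first part of the next lemma is the usual near-monotonicity of central paths [13].

**Lemma 1.** *Let $(f,\pi)$ and $(f',\pi')$ be the points with parameters $\mu>\mu'\ge0$. Then $f'_h\le 2Nf_h$ and $s'_h\le 2Ns_h$ for every $h$. If $\mu\le M^{-6}$, then $|\pi_j-\pi_j^*|$, $|\ln(\pi_v/\pi_v^*)|$ and $|s_h-s^*_h|$ are all $\preceq\sqrt\mu$.*

*Proof.* By (1),
$$\sum_h(f_h-f'_h)(s_h-s'_h)=\sum_j(\pi_j-\pi'_j)\ln(\pi_j/\pi'_j)\ge\frac1M\sum_j(\pi_j-\pi_j')^2.$$
Therefore
$$\sum_h(f_hs'_h+f'_hs_h)+\frac1M\sum_j(\pi_j-\pi'_j)^2\le 2N\mu .$$
Dividing by $\mu=f_hs_h$ gives the first claim. Taking $\mu'=0$ gives the second claim for goods. Every buyer has an edge with $f_h\ge1/N$. On this edge $s_h\le N\mu$ and $s^*_h\le2N^2\mu$. The second claim follows for buyers, and hence for slacks. ∎

**Lemma 2.** *Let $\Delta f$ and $\Delta s$ be vectors on the arcs of a directed multigraph, with $\Delta f_h\Delta s_h\le0$ for all $h$. Suppose that the net outflows of $\Delta f$ have total absolute value at most $A$. Suppose also that the signed sum of $\Delta s$ around each simple cycle has absolute value at most $B$. Then every arc has $|\Delta f_h|\le A$ or $|\Delta s_h|\le B$.*

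*Proof.* Decompose $\Delta f$ into paths and simple cycles that traverse each arc in the direction of its sign. The paths have total weight at most $A$, so an arc with $|\Delta f_h|>A$ lies on one of the cycles. All terms in the signed sum of $\Delta s$ around that cycle have the same sign. Each therefore has absolute value at most $B$. ∎

## 3 Scales of the Market Equilibrium

**Theorem 1.** *The positive numbers among the $f^*_h$ and $s^*_h$ can be covered by $O(\sqrt{\nu\log2\nu})$ intervals of the form $[z,Mz]$.*

In this section connectivity and distance refer to the graph of tight edges. Let $V_0$ be the smaller side of the market. The *size* of a vertex set is the number of its vertices in $V_0$. The *height* of a positive rational is the larger of its reduced numerator and denominator.

A rational of height $H$ either equals $1$ or differs from $1$ by at least $1/H$. If $v$ and $v'$ are at distance $\ell$, then $\pi^*_v/\pi^*_{v'}$ has height at most $M^\ell$.

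**Lemma 3.** *Let $k\ge1$. If a connected set $D$ of size at most $k$ contains a good, then $\pi^*(D)/\pi^*_v$ has height $M^{O(k)}$ for every $v\in D$. In a component of size at most $k$, every $\pi^*_v$ has height $M^{O(k)}$.*

*Proof.* We may assume that $D$ has an edge. Take a spanning tree of $D$ and remove its leaves outside $V_0$. At most $2k$ vertices remain. Let $v_0$ be one of them, and let $W\le M^{2k}$ be the product of $u_h$ over the remaining edges.

For every good $j\in D$, the number $W\pi_j^*/\pi^*_{v_0}$ is an integer. This includes the removed goods, whose prices are integer multiples of a neighbour's potential. The sum of these integers is at most $WM^2$. Every $v\in D$ is within distance $2k$ of $v_0$, which proves the first claim. For a component, $\pi^*(D)=e(D)$ is an integer at most $M$, which proves the second. ∎

Now fix an integer $k\ge1$. Call a set *small* if its size is at most $k$, and *large* otherwise. In a large component, a ball of radius $2k$ has size at least $k$, because it is the whole component or contains a path with $2k$ edges. Consequently:

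(∗) There are at most $\nu/k$ vertices in large components with pairwise distances greater than $4k$.

Let $\varepsilon=M^{-\kappa k\log2\nu}$ for a sufficiently large constant $\kappa$. Call a positive number *tiny* if it is less than $\varepsilon$.

**Lemma 4.** *Let $D$ range over the small connected sets that contain a buyer and a good. The ratio $\rho(D)=\pi^*(D)/e(D)$ takes at most $\nu/k$ values with $0<|\rho(D)-1|\le M\varepsilon$.*

*Proof.* For each such value choose a set $D$ and a vertex in it. The vertex lies in a large component, since otherwise $\rho(D)$ would have height $M^{O(k)}$ and would equal $1$. Suppose that the vertices chosen for $D$ and $D'$ are within distance $4k$. By Lemma 3, $\rho(D)/\rho(D')$ has height $M^{O(k)}$. It is within $3M\varepsilon$ of $1$, so it equals $1$. The claim now follows from (∗). ∎

**Lemma 5.** *A sequence $\theta_1,\theta_2,\dots$ of tiny values of $f^*$ with $\theta_{l+1}\le\theta_l/M$ has length $O(\nu/k)$.*

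*Proof.* Consider a term $\theta=f_h^*$. Call the components of the forest $\{f^*>\theta\}$ *pieces*. Each piece $D$ has $|\sigma(D)|\le N\theta<1/M$, so it contains a buyer and a good.

Removing $h$ from its tree in $\{f^*>\theta/M\}$ leaves two sides. Each side is a union of at most $2N$ pieces and has $|\sigma|\ge\theta-N\theta/M\ge\theta/2$. So each side contains a piece with $|\sigma|\ge\theta/(4N)$.

If one of these two pieces is small, it satisfies $\theta/M^2\le|\rho-1|\le M\theta$. By Lemma 4, this happens for $O(\nu/k)$ terms.

Otherwise two large pieces are joined as the threshold falls from $\theta$ to $\theta/M$. Consider the sum of $\max(\text{size}-k,0)$ over the components of the forest above the threshold. It lies between $0$ and $\nu$, and it never decreases as the threshold falls. It grows by at least $k$ for each term of this second kind, so there are at most $\nu/k$ of them. ∎

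**Lemma 6.** *A sequence $\theta_1,\theta_2,\dots$ of tiny values of $s^*$ with $\theta_{l+1}\le\theta_l/M$ has length less than $2(\nu/k+1)$.*

*Proof.* Choose a maximal set as in (∗). Represent each vertex of a large component by a chosen vertex within distance $4k$. Represent all vertices of small components by one extra node of potential $1$. The ratio between $\pi^*_v$ and the potential of its representative then has height $M^{O(k)}$.

For each term take an edge with that slack, and join the representatives of its ends. This gives a multigraph on at most $\nu/k+1$ nodes. If the lemma fails, it has at least twice as many edges as nodes. It then has a subgraph of minimum degree at least three, and hence a cycle of length $O(\log2\nu)$.

Let $S$ be the signed sum of the slacks on this cycle. The potentials of the representatives cancel, so $\exp S$ has height $M^{O(k\log2\nu)}$. On the other hand, the largest slack $\theta$ on the cycle dominates the sum, so $0<\theta/2\le|S|\le2\theta<2\varepsilon$. This is impossible for large $\kappa$. ∎

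**Proof of Theorem 1.** All the values are at most $M$. Those that are not tiny are covered by $O(k\log2\nu)$ intervals. Cover the tiny values of $f^*$, and then those of $s^*$, greedily from the top. By Lemmas 5 and 6 this takes $O(\nu/k+1)$ intervals. Choose $k=\lceil\sqrt{\nu/\log2\nu}\,\rceil$. ∎

## 4 Successive Approximations by Windows

Let $\Lambda$ be a constant power of $M$, so large that each of the finitely many factors hidden by $\preceq$ is at most $\Lambda^{0.1}$. For an integer *time* $t\ge10$ put $r_t=\Lambda^{-t}$. Let $f(t),s(t),\pi(t)$ be the point of the central path with $\mu=r_t^2$. Time $\infty$ denotes the equilibrium.

The *position* $w_h(t)$ of an edge is defined by
$$f_h(t)=\Lambda^{w_h(t)-t},\qquad s_h(t)=\Lambda^{-w_h(t)-t}.$$
An edge with constant flow moves up at unit speed, and an edge with constant slack moves down at unit speed. For $t'\ge t$, Lemma 1 gives
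$$f_h(t')\le\Lambda^{0.1}f_h(t),\qquad s_h(t')\le\Lambda^{0.1}s_h(t),\qquad |w_h(t')-w_h(t)|\le t'-t+0.1. \tag{4}$$

The algorithm runs from time $10$ to time $10+T_0$. Here $T_0=\Theta(n+m)$ is a power of two, with a sufficiently large constant that is independent of $\Lambda$. Each edge is either *live* or has been *dropped* for good. A live edge has an estimate $\tilde f_h$ of $f_h(t)$, with position $\tilde w_h=\log_\Lambda(\tilde f_h/r_t)$. We maintain three invariants.

* **(I1)** A live edge has $\tilde w_h\ge-5$ and $|\tilde w_h-w_h(t)|\le1/4$.
* **(I2)** If $\tilde w_h\ge1$, then $|\ln(\tilde f_h/f_h(t))|\le t/\Lambda$.
* **(I3)** An edge dropped at time $t$ has $w_h(t)\le-4.9$.

An edge dropped at time $t$ has $s_h(t)\ge\Lambda^{4.9}r_t$. By Lemma 1 it keeps at least half of this slack forever. Hence
$$f_h^*=0\quad\text{and}\quad w_h(t')\le-4.8-(t'-t)\ \text{ for }t'\ge t. \tag{5}$$

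Suppose that every tree of a spanning forest contains a buyer and a good. Its *balanced potentials* are the unique potentials that give its edges slack zero and give every tree $C$ the price $e(C)$.

**Lemma 7.** *Let $\hat\pi$ be the balanced potentials of a spanning forest of the live graph at time $t$. Then $|\ln(\pi_v^*/\hat\pi_v)|\preceq\Lambda^{5.25}r_t$ for all $v$, and $|\hat\pi_j-\pi_j(t')|\le\Lambda^6r_t$ for all goods $j$ and all $t'\ge t$. If all live edges are tight, then $\hat\pi=\pi^*$.*

*Proof.* By (5), every live component $C$ has $\pi^*(C)=e(C)$. So it contains a buyer and a good, and $\hat\pi(C)=\pi^*(C)$. Thus $\xi_v=\ln(\pi_v^*/\hat\pi_v)$ is nonnegative somewhere on $C$ and nonpositive somewhere on $C$. Along a forest edge $h$, $\xi$ changes by $s_h^*\preceq\Lambda^{5.25}r_t$. This bounds $\xi$, and shows that it vanishes when the live edges are tight. Lemma 1 gives the bound for $\pi_j(t')$. ∎

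### Groups and windows

The algorithm is shown in Figure 1. It halves the time interval recursively. An edge takes part in the recursion only as long as no simple rule predicts its flow. Estimates given by a rule are evaluated on demand.

```
algorithm trace
    compute estimates at time 10
    call advance([10, 10+T0], set of live edges)
    recover the exact equilibrium (Section 5)
end algorithm trace

procedure advance([t, t+T], W)
    split W into groups by position at time t
    build the network of every nonempty group
    if T = 1 then
        perform a unit step for every nonempty group
    else
        forall nonempty groups do
            if the group passes a test then
                fix its estimates on (t, t+T] by the rule of that test
            else mark the group busy
        W' = union of the busy groups
        if W' is nonempty then
            call advance([t, t+T/2], W')
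            call advance([t+T/2, t+T], edges of W' that are still live)
end procedure advance
```

**Fig. 1.** The path following algorithm

Fix an interval $[t,t+T]$ and put $\Theta=\Lambda^T$. There is an *outer group* for each *centre* $z\in\{20T,21T,\dots\}$, and one *central group* with centre $z=0$. Each group classifies all edges of the market, not only those of $W$, by their positions at time $t$.

| | group (edges of $W$) | window (live edges) | high edges |
|---|---|---|---|
| outer | $z\le\tilde w<z+T$ | $z-10T\le\tilde w<z+10T$ | $\tilde w\ge z+10T$ |
| central | $\tilde w<20T$ | $\tilde w<30T$ | $\tilde w\ge30T$ |

Edges that are neither in the window nor high are *low*. These include the dropped edges. The units of flow and of slack for the group are $X=\Lambda^{z-t}$ and $Y=\Lambda^{-z-t}$, so that $XY=r_t^2$.

### Outer groups

By (I1) and (4), the following hold at all times $t'\ge t$, including $\infty$:
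$$\text{low: } f_h\le\Lambda^{0.35}X\Theta^{-10};\qquad \text{high: } s_h\le\Lambda^{0.35}Y\Theta^{-10};\qquad \text{window: } f_h\le X\Theta^{11},\ s_h\le Y\Theta^{11}. \tag{6}$$
For $t\le t'\le t+T$ we have $f_h(t')s_h(t')\ge XY\Theta^{-2}$. So the edges of the group also satisfy
$$f_h(t')\ge X\Theta^{-4},\qquad s_h(t')\ge Y\Theta^{-4}. \tag{7}$$

To form the *network* of the group, delete the low edges and contract a spanning forest of the high edges. Discard the other high edges and all isolated vertices. The remaining arcs are the window edges.

A vertex $C$ of the network has supply $d(C)=e(C)-\hat\pi(C)$, where $\hat\pi$ is any price vector with
$$|\hat\pi_j-\pi_j(t')|\le X\Theta^{-10}\quad\text{for all }t'\ge t. \tag{8}$$
The prices of Lemma 7 qualify, because $z\ge20T$.

Choose potentials that give slack zero to the contracted forest and to a spanning forest of the network. The *cost* $c_h$ of an arc is its slack under these potentials. We store the rational number $\exp c_h$.

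**Lemma 8.** *For every $t'\ge t$, including $\infty$, the net outflows of $f(t')$ in the network differ from $d$ by at most $X\Theta^{-9}$ in total. Around each simple cycle of the network, the signed sums of $s(t')$ and of $c$ differ by at most $Y\Theta^{-9}$.*

*Proof.* The outflow errors come from low edges and from the prices, and are bounded by (6) and (8). For the second claim, complete the cycle to a cycle of the market graph by contracted edges. The two signed sums agree on the completed cycle. The added edges have cost zero, and their slacks are bounded by (6). ∎

There are two tests, each with its rule.

* **(a)** If $|\exp c_h-1|\le Y\Theta^{-8}$ on all arcs, set $\tilde f_h(t')=\tilde f_h(t)$ on the group.
* **(b)** Otherwise, if $|d(C)|\le X\Theta^{-8}$ at all vertices, set $\tilde f_h(t')=\Lambda^{-2(t'-t)}\tilde f_h(t)$ on the group.

**Lemma 9.** *If a test is passed, its rule predicts $f_h(t')/f_h(t)$ within a factor $\exp(\pm\Lambda^{-2})$, for all group edges and all $t'\le t+T$. If both tests fail, then some $s_h^*$ lies in $[Y\Theta^{-9},Y\Theta^{11}]$ and some $f^*_h$ lies in $[X\Theta^{-9},X\Theta^{11}]$.*

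*Proof.* Put $\theta=\Lambda^{-2(t'-t)}$. In case (a) compare $(f(t'),s(t'))$ with $(f(t),\theta s(t))$. In case (b) compare it with $(\theta f(t),s(t))$. In either case both points have the same product on every arc, so their differences satisfy $\Delta f_h\Delta s_h\le0$.

By Lemma 8 and the test, Lemma 2 applies with $A=X\Theta^{-7}$ and $B=Y\Theta^{-7}$. By (7), the two points agree on a group edge up to relative error $\Theta^{-3}$ in one coordinate. Since the products are equal, the logarithms of the flows differ by at most $2\Theta^{-3}\le\Lambda^{-2}$.

If (a) fails, some fundamental cycle of the network has cost at least $Y\Theta^{-8}/2$ in absolute value. By Lemma 8 with $t'=\infty$, one of its arcs has $s^*_h\ge Y\Theta^{-9}$. If (b) fails, Lemma 8 similarly gives an arc with $f_h^*\ge X\Theta^{-9}$ at the offending vertex. The upper bounds follow from (6). ∎

### The central group

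Here $X=Y=r_t$, and the low edges are the dropped ones. By (I1) and (4), the following hold for all $t'\ge t$:
$$\text{high: } s_h\le\Lambda^{0.35}r_t\Theta^{-30};\qquad\text{window: } f_h\le r_t\Theta^{31},\ s_h\le\Lambda^{6}r_t. \tag{9}$$
For $t\le t'\le t+T$, the edges of the group satisfy
$$s_h(t')\ge r_t\Theta^{-23}. \tag{10}$$

Take a spanning forest of the graph of high edges, on all vertices of the market. There is one test.

* **(c)** Suppose that every tree contains a buyer and a good, and that the balanced potentials $\bar\pi$ give slacks with $|\exp\bar s_h-1|\le r_t\Theta^{-28}$ on all window edges. Then set $\tilde f_h(t')=r_{t'}$ on the group.

**Lemma 10.** *If (c) is passed, then $|w_h(t')|\le1/4$ for all group edges and all $t\le t'\le t+T$. If it fails, then some $f^*_h$ or $s^*_h$ lies in $[r_t\Theta^{-29},r_t\Theta^{31}]$.*

*Proof.* Put $\xi_v=\ln(\pi_v^*/\bar\pi_v)$, so that $s^*_{ij}-\bar s_{ij}=\xi_j-\xi_i$.

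Suppose that the test is passed. Consider the graph formed by the forest and the window edges with $f_h^*>0$. Along each of its edges, $\xi$ changes by at most $2r_t\Theta^{-28}$. Each of its components $K$ is a union of trees and is crossed by no equilibrium flow. So $\pi^*(K)=e(K)=\bar\pi(K)$, and as in Lemma 7 we get $|\xi_v|\preceq r_t\Theta^{-28}$.

Window edges therefore have $s^*_h\le r_{t'}$. By Lemma 1 they have $s_h(t')\preceq r_{t'}$, that is, $w_h(t')\ge-0.1$.

For the upper bound, contract the forest and apply Lemma 2 to $\Delta f=f(t')$ and $\Delta s=-s(t')$ on the window edges. Apart from dropped edges, the net outflow of a tree $C$ is $\bar\pi(C)-\pi(t')(C)$. So the bound on $\xi$, Lemma 1 and (5) allow $A\preceq r_{t'}$. The test and (9) allow $B=r_t\Theta^{-27}$. By (10), a group edge has $s_h(t')>B$. It follows that $f_h(t')\preceq r_{t'}$, that is, $w_h(t')\le0.1$.

Now suppose that no $f_h^*$ or $s_h^*$ lies in the stated range. By (9), both are below $r_t\Theta^{-29}$ on all window edges. Every tree $C$ then has $|\sigma(C)|\le Nr_t\Theta^{-29}<1/M$, so it contains a buyer and a good. The ratio $\pi^*(C)/\bar\pi(C)$ is within $|\sigma(C)|$ of $1$, and by (9) $\xi$ varies by $\preceq r_t\Theta^{-29}$ on $C$. Hence $|\xi_v|\preceq r_t\Theta^{-29}$. The same bound follows for $|\bar s_h|$ on the window, and the test is passed. ∎

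### Unit steps

Let $T=1$. Define $\varphi(x)=-r_{t+1}^2\ln x$ on $[X\Lambda^{-32},X\Lambda^{32}]$. Extend it to all of $\mathbb R$ by its second order Taylor polynomials at the two ends. A unit step solves a convex flow problem in which window edge $h$ has cost $c_hx_h+\varphi(x_h)$ and no sign constraint.

For an outer group we use its network. In each component we change one supply so that the supplies sum to zero. By Lemma 8 the total change is at most $X\Lambda^{-9}$.

For the central group we delete the dropped edges and contract the spanning forest of the high edges. We extend this forest to a spanning forest of the live graph, and let $\hat\pi$ be its balanced potentials. The costs $c_h$ are the slacks under $\hat\pi$, and the supplies are $d(C)=e(C)-\hat\pi(C)$. We add a root of supply zero and, for each good $j$, an arc from the tree of $j$ to the root. This arc has $c_h=0$ and a convex cost $\varphi_j$ with
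$$\varphi_j'(x)=\ln(1+x/\hat\pi_j)\quad\text{for }|x|\le\Lambda^6r_t,$$
extended quadratically in the same way. This network is connected and its supplies sum to zero.

In both cases we compute the minimizer $x^\circ$ within $X\Lambda^{-10}$ on every arc. The result is taken as $\tilde f_h(t+1)$ for the edges of the group. A central edge is dropped if its new estimate is below $\Lambda^{-5}r_{t+1}$.

**Lemma 11.** *After a unit step, the edges of the group satisfy (I1)–(I3) at time $t+1$.*

*Proof.* Let $s^\circ_h=-\varphi'(x^\circ_h)$, with $\varphi_j$ in place of $\varphi$ on root arcs. By optimality, $s^\circ$ has the same cycle sums as $c$.

We compare $(x^\circ,s^\circ)$ with $(f(t+1),s(t+1))$. On the root arc of $j$, the latter pair means flow $\pi_j(t+1)-\hat\pi_j$ and slack $-\ln(\pi_j(t+1)/\hat\pi_j)$. By (6), (9) and Lemma 7, the true flows lie in the ranges where the cost functions were not modified. On window edges they do so with a factor two to spare. Thus both points lie on the same decreasing curve on every arc, and $\Delta f_h\Delta s_h\le0$.

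For an outer group, Lemma 2 applies with $A=2X\Lambda^{-9}$ and $B=Y\Lambda^{-9}$. By (7), the new estimates have relative error at most $\Lambda^{-3}$.

For the central group, conservation errors come only from dropped edges. By (5) we may take $A=\Lambda^{-5.7}r_{t+1}$. Cycle errors come only from contracted edges. By (9) we may take $B=\Lambda^{-29}r_t$. With (10), every group edge satisfies
$$|\tilde f_h-f_h(t+1)|\le\Lambda^{-5.6}r_{t+1}+\Lambda^{-5}f_h(t+1).$$
So a dropped edge has $f_h(t+1)\le2\Lambda^{-5}r_{t+1}$. Every other estimate is correct within a factor two, and has relative error at most $\Lambda^{-4}$ if $\tilde w_h\ge1$. ∎

The estimates at time $10$ come from solving (3) directly. It is a convex flow problem, with an arc of flow $\pi_j$ from each good to a root. By Lemma 1, all its optimal flows lie in $[\Lambda^{-21},M]$. So we may extend the cost functions quadratically outside $[\Lambda^{-32},\Lambda^{32}]$ without changing the minimizer. We solve the problem within $\Lambda^{-32}$ and drop the edges whose estimate is below $\Lambda^{-15}$.

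**Theorem 2.** *Algorithm* `trace` *maintains (I1)–(I3) at every integer time from $10$ to $10+T_0$.*

*Proof.* The invariants hold at time $10$, and we use induction on time. An edge that is live at time $t'-1$ receives its estimate for time $t'$ from exactly one rule or unit step. That rule or step belongs to an interval starting before $t'$. Unit steps are covered by Lemma 11. Rule (c) gives $\tilde w_h=0$ and is covered by Lemma 10. Rules (a) and (b) start from estimates that satisfy (I2) and keep $\tilde w_h\ge19T$. By Lemma 9 they add at most $\Lambda^{-2}$ to the logarithmic error. This preserves (I2), and with it (I1), since $t'\preceq1$. ∎

## 5 An Exact Algorithm

We use either of two results on minimum cost flow. Consider a network with $K$ arcs, no isolated vertices, and integer capacities, costs and supplies of absolute value at most $C$, where $C\ge2$. An exact optimum can be found

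* in $K\log^{O(1)}(KC)$ expected time, by the Las Vegas algorithm of Wice [15, Theorem 2.1];
* in $K^{1+o(1)}\log^2C$ deterministic time, by van den Brand et al. [3, Theorem 1.1].

### Implementing a unit step

The next lemma uses piecewise linear approximation in a standard way (compare [8] and [4, Section 10]). We prove it in order to allow arbitrary $U$.

**Lemma 12.** *Consider a network with $K\le\Lambda$ arcs whose supplies are at most $\Lambda^\kappa$ in absolute value and sum to zero in each component, where $\kappa$ is a constant. Let the arc costs $\psi_h:\mathbb R\to\mathbb R$ satisfy $\Lambda^{-\kappa}\le\psi_h''\le\Lambda^\kappa$ and $|\psi_h'(0)|\le\Lambda^\kappa$. Suppose that on arguments of size $\Lambda^{O(1)}$ they can be evaluated within any fixed inverse power of $\Lambda$ in $\log^{O(1)}\Lambda$ operations.*

*Then the optimal flow can be found within $\Lambda^{-\kappa}$ on every arc using $K\log^{O(1)}\Lambda$ operations and $O(\log\Lambda)$ minimum cost flow computations. Each of these has $O(K\log\Lambda)$ arcs and integer data of size $\Lambda^{O(1)}$.*

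*Proof.* Start with a feasible flow $x$ on a spanning forest. By strong convexity, its optimality gap is $\Lambda^{O(1)}$. Moreover, every feasible flow whose gap is larger by at most $1$ is within some $L=\Lambda^{O(1)}$ of the optimum $x^\circ$.

Let $\eta$ be a small inverse power of $\Lambda$, and put $\chi_h(\delta)=\psi_h(x_h+\delta)-\psi_h(x_h)$. Let $g_h\ge\chi_h$ be the linear interpolation of $\chi_h$ at $0,\pm\eta,\pm2\eta,\pm4\eta,\dots$, continued until $\pm L$ is passed. For $|\delta|\le L$ we claim
$$g_h(\delta/2)\le\chi_h(\delta)/2+\Lambda^\kappa\eta^2.$$
If $|\delta|<2\eta$, this follows from the bound on $\psi_h''$. If $a\le\delta/2\le2a$ for a positive breakpoint $a$, convexity gives
$$\frac{g_h(\delta/2)}{\delta/2}\le\frac{\chi_h(2a)}{2a}\le\frac{\chi_h(\delta)}{\delta}.$$
Negative $\delta$ is symmetric.

Minimizing $\sum_hg_h$ over circulations is a linear minimum cost flow problem with one arc for each segment. Its capacities are multiples of $\eta$. We replace its slopes by multiples of $\eta$, with error at most $\eta$, solve it, and add the solution to $x$. Comparison with the circulation $(x^\circ-x)/2$ shows that the new gap is at most half the old gap plus $\Lambda^{O(1)}\eta$. The exponent here does not depend on $\eta$. After $O(\log\Lambda)$ rounds, strong convexity gives the required accuracy. ∎

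In a unit step, measure flow in units of $X$ and the objective in units of $XY$. The bounds required by Lemma 12 then follow from (6) and Lemma 8 for outer groups, and from (9) and Lemma 7 for the central group. They also hold for the initial problem without rescaling.

The scaled costs need only relative precision $\Lambda^{-O(1)}$ in the logarithms and in $(1+y)\ln(1+y)-y$. Power series give this precision in $\log^{O(1)}\Lambda$ operations. Rounding a number of size $\Lambda^{O(1)}$ to an integer takes $O(\log\Lambda)$ comparisons.

### Building the networks

Central networks and the networks of the first interval are built from the market graph in $O(N)$ operations each. Every other group contains an edge of a busy group of the parent interval, and we choose one such parent group. If it is central, we again build from the market graph. If it is outer, we build from its network, as follows.

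Let the parent have interval $[t,t+T]$ and centre $z$. By (I1) and (4), an estimated position changes by at most $T/2+0.6$ between time $t$ and the start $t'$ of the child interval. So the child is an outer group, and its centre satisfies
$$z-T-0.6<z'<z+3T/2+0.6 .$$
Its window is $[z'-5T,z'+5T)$. At time $t'$ the parent's high edges have $\tilde w\ge z+9.5T-0.6$, so they are high for the child. The parent's low edges are dropped or have $\tilde w<z-9.5T+0.6$, so they are low for the child.

The child's network is therefore obtained from the parent's by deletions and contractions. Supplies are added and costs are renormalized along a spanning forest. This takes a number of operations linear in the size of the parent's network. The prices behind the parent's supplies still satisfy (8), because $z'-t'-5T\ge z-t-10T$.

The edges of any busy group, outer or central, fall into $O(1)$ groups of each child interval. We tabulate the $O(n+m)$ powers of $\Lambda$ that are needed, and compare positions by comparing estimates with this table.

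### Complexity of the algorithm

Let $R=O(\sqrt{\nu\log2\nu})$ be the number of intervals in Theorem 1. There is a set $\Sigma$ of $R$ reals such that every positive $f_h^*$ and $s_h^*$ is within a factor $\Lambda$ of $\Lambda^{-\tau}$ for some $\tau\in\Sigma$.

**Lemma 13.** *Fix a length $T$. There are $O(R)$ intervals of this length with a busy central group. Each edge lies in the windows of $O(R)$ busy outer groups of this length.*

*Proof.* By Lemma 10, the start of an interval with a busy central group is within $32T$ of $\Sigma$. This proves the first claim.

Fix an edge $h$, and put
$$\alpha(t)=-\log_\Lambda f_h(t),\qquad\beta(t)=-\log_\Lambda s_h(t).$$
Then $\alpha(t)+\beta(t)=2t$. By (4), neither function decreases by more than $0.1$ over any period. Suppose that $h$ lies in the window of a busy outer group at time $t$. By Lemma 9, both $\alpha(t)$ and $\beta(t)$ are within $23T$ of $\Sigma$.

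List the starting times at which this happens, and keep every fiftieth. From one kept time to the next, $\alpha$ or $\beta$ increases by at least $50T$. The values that $\alpha$ reaches by such increases are more than $46T$ apart. They are therefore near distinct elements of $\Sigma$, and there are at most $R$ of them. The same holds for $\beta$. So at most $2R+1$ times are kept. In each interval, $h$ lies in at most $20$ outer windows. ∎

There are $O(\log(n+m))$ lengths. Charge each network to its busy parent, or to the first interval. By Lemma 13, all networks together have $O(NR\log(n+m))$ arcs. Up to logarithmic factors, this also bounds the work of building and testing them and of grouping the edges.

### Recovering the equilibrium

Let $t=10+T_0$. By Lemma 3 with $k=\nu$, every positive $s_h^*$ is at least $M^{-O(\nu)}$. Live edges have $s^*_h\le\Lambda^6r_t$, so they are tight. By Lemma 7, the balanced potentials of a spanning forest of the live graph are exactly $\pi^*$.

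It remains to find an allocation. Let $F$ be a maximum weight spanning forest of the live graph for the weights $\tilde f$. It has fewer than $n+m$ edges. So for some integer $l\in[1,n+m]$, none of its edges has position in $[l,l+1)$. Let $E'$ be the set of live edges with $\tilde w_h\ge l$. Then $F\cap E'$ spans the components of $E'$.

Put $\delta=\Lambda^{l+0.5}r_t$. By (I1), (5) and Lemma 1, for every vertex set $S$ the net outflow of $f(t)$ along $E'$ differs from $\sigma(S)$ by at most $\delta$. In particular, every component $C$ of $E'$ has $|\sigma(C)|\le\delta$. By Lemma 3, $\sigma(C)$ is a rational with denominator $M^{O(\nu)}$. The choice of $T_0$ therefore forces $\sigma(C)=0$.

Set $f_h=0$ outside $E'$ and $f_h=\tilde f_h$ on $E'\setminus F$. Since the components are balanced, there are unique values on $F\cap E'$ for which (1) holds with prices $\pi^*$. They can be computed from the leaves inwards.

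Let $h\in F\cap E'$, and consider the cut that $h$ defines in its tree of $F\cap E'$. Every edge of $E'$ across this cut has estimate at most $\tilde f_h$. By (I2),
$$|f_h-f_h(t)|\le\delta+N\cdot\frac{2t}{\Lambda}\,\tilde f_h .$$
Since $\tilde w_h\ge l+1$, we have $\delta\le\Lambda^{-0.5}\tilde f_h$. The right side is therefore less than $f_h(t)$, and $f_h>0$. So $f$ is nonnegative, satisfies (1), and uses only tight edges. It is an exact equilibrium flow.

All numbers used have polynomial length. The stored costs are products of the $u_h^{\pm1}$ along paths. The supplies are sums of budgets and balanced prices of a single forest. The estimates are outputs of Lemma 12, or $1$, multiplied by powers of $\Lambda$ with exponent $O(n+m)$.

Combining Theorem 2, Lemmas 12 and 13 and the two flow algorithms, we obtain the main result.

**Theorem 3.** *Consider a linear Fisher market with $n$ buyers, $m$ goods and $N$ nonzero utilities, in which every buyer and every good has a nonzero utility. Let the budgets, supplies and nonzero utilities be positive integers at most $U$. Exact equilibrium prices and an exact equilibrium allocation can be computed by a Las Vegas algorithm in*
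$$N\sqrt{\min(n,m)}\;\log^{O(1)}(2NU)$$
*expected operations, and by a deterministic algorithm in*
$$N^{1+o(1)}\sqrt{\min(n,m)}\;\log^{O(1)}(2NU)$$
*operations. The operations counted are arithmetic operations and comparisons on rationals of polynomial length.*
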